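# The Worst Data for Spherical Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical PCA approximates $n$ unit vectors by unit vectors from a common $r$-dimensional subspace. We ask which data set it fits worst. We prove that the optimal loss never exceeds $2n-2\sqrt{rn}$, with equality only for orthonormal data, and give a one-pass algorithm that meets this bound. Orthonormal data are also the worst for a whole class of angle losses, including the squared geodesic distance. The reason is that some $r$-dimensional subspace always makes angles $\theta_j$ with the data such that $\sum_j\cos^{-2}\theta_j\le n^2/r$. This extends the recently proved strong polarization inequality from lines to every rank. We also control the largest angle. In complex space one can have $\cos^2\theta_j\ge r/n$ for all $j$, which extends Ball's complex plank theorem to every rank. In real space the same holds up to nine extra dimensions.

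## 1 Introduction

Documents, images and their embeddings are often compared by angle, and so they are stored as unit vectors. A linear projection destroys this normalization. Liu, Li, Wang and Tang [1] therefore proposed spherical PCA, in which the low-dimensional components must again have unit length.

Let $X=[x_1\cdots x_n]\in\mathbb R^{m\times n}$ have nonzero columns, and let $1\le r<n$ and $r\le m$. For a subspace $L$, write $P_L$ for the orthogonal projection onto $L$, and $\theta_j\in[0,\pi/2]$ for the angle between $x_j$ and $L$. The model can be read in two ways:

- As a factorization with $U\in\mathbb R^{m\times r}$ and $V=[v_1\cdots v_n]\in\mathbb R^{r\times n}$:
$$h_r(X)=\min\{\|X-UV\|_F^2:\ U^\top U=I,\ \|v_j\|=1\ \forall j\}.\tag{1}$$
- As a choice of subspace. The best $v_j$ points along $U^\top x_j$, so
$$h_r(X)=\sum_j(\|x_j\|^2+1)-2\max_{\dim L=r}\sum_j\|P_Lx_j\|.\tag{2}$$

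For unit data, Eq. (2) minimizes $\sum_j(2-2\cos\theta_j)$. We mostly use this second reading.

## 2 Motivation

Earlier work on Eq. (2) concerns its computation, by local iterations [1, 3] or semidefinite rounding [2]. It does not say how large the optimal loss can be. *How much angle can one be forced to lose, and on which data?*

For ordinary PCA the answer is immediate. The top $r$ eigenvalues of the Gram matrix of $n$ unit vectors sum to at least $r$, so $\sum_j\cos^2\theta_j\ge r$. For spherical PCA this gives only $\sum_j\cos\theta_j\ge r$. Orthonormal data do much better, since they admit a subspace with all angles equal to
$$\theta_*=\arccos\sqrt{r/n},$$
and then $\sum_j\cos\theta_j=\sqrt{rn}$. The issue is whether correlations can prevent the $r$ dimensions from being shared this evenly.

For $r=1$, such questions are known as polarization and plank problems. Martínez and Ortega-Moreno [4] recently proved the conjecture of Ball and Frenkel that some line has $\sum_j\cos^{-2}\theta_j\le n^2$. Weighted versions and other extensions followed [5, 6, 7]. Ball [8] showed that some complex line has $\cos^2\theta_j\ge1/n$ for all $j$. For real lines the sharp bound is only $\sin^2(\pi/2n)$ [10].

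For larger $r$, one can split the data into $r$ groups and choose a line for each. For the inequalities of [4] and [8] this is sharp when $r$ divides $n$, and it loses otherwise. For the largest angle in real space, the bounds we know of are as follows:

- Grouping with Ball's theorem gives $\min_j\cos^2\theta_j$ of about $r/(2n)$.
- A random subspace gives $(r-O(\sqrt{r\log n}))/n$.
- Rank reduction for fair PCA [11] gives $(r-O(\sqrt n))/n$.

We prove the sharp weighted forms of the polarization inequality and the complex plank theorem for all $r$ and $n$ (Theorems 4.1 and 4.3). The first identifies the worst data for spherical PCA and its geodesic variants (Theorem 4.2). For the largest real angle we obtain $(r-9)/n$, where $r/n$ cannot be exceeded (Theorem 4.4).

*Remark 2.1.* Higher rank is more rigid than rank one. For $r=1$, every finite reflection system is extremal for the polarization inequality [4]. For $r\ge2$, we show that only orthonormal data are.

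## 3 Formulation And Algorithm

### 3.1 Objective Function with a General Angle Loss

Let $\ell:[0,\pi/2]\to[0,\infty]$ be continuous and strictly increasing. We call $\ell$ *admissible* if it is concave as a function of $\tan^2\theta$ and convex as a function of $\sin^2\theta$. Examples are
$$\sin^2\theta,\qquad 2-2\cos\theta,\qquad\theta^2,\qquad-\log\cos\theta,\qquad\tan^2\theta.$$
The first two give PCA and spherical PCA. For $\theta^2$, the two relevant derivatives are $\theta\cot\theta\cos^2\theta$, which decreases, and $2\theta/\sin2\theta$, which increases. For unit data we define
$$\mathcal E_\ell(X)=\min_{\dim L=r}\frac1n\sum_j\ell(\theta_j).$$

*Remark 3.1.* Enlarging $L$ never increases an angle, so it suffices to construct subspaces of dimension at most $r$. Projecting $L$ onto the span of the data does not increase an angle either, because it preserves $\langle x_j,z\rangle$ for $z\in L$ and does not increase $\|z\|$. Hence, in existence proofs, we may take the ambient dimension to be the number of data points.

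### 3.2 Proposed Algorithm

For the loss in Eq. (1), a good subspace can be built by merging the data points one at a time. We first need a lemma, whose equal-weight case is contained in [12].

**Lemma 3.1.** *Let $a_1,\dots,a_g\in\mathbb R^m$ with $m\ge g$. Let $d_i\ge0$ and $D=\sum_id_i$. There are a unit vector $w$ and a subspace $F\perp w$ with $\dim F\le g-1$ such that*
$$a_i\in F+\mathbb Rw,\qquad D\langle a_i,w\rangle^2\le d_i\|a_i\|^2\quad\forall i.$$
*In particular, for every subspace $L\supseteq F$,*
$$\operatorname{dist}(a_i,L)=|\langle a_i,w\rangle|\operatorname{dist}(w,L).\tag{3}$$

*Proof.* If the $a_i$ are dependent, take their span as $F$ and any unit $w\perp F$. Otherwise let $(a_i^*)$ be the basis dual to $(a_i/\|a_i\|)$ in their span, so that $\|a_i^*\|\ge1$. Choosing signs one at a time gives $z=\sum_i\pm\sqrt{d_i}\,a_i^*$ with $\|z\|^2\ge D$. Take $w=z/\|z\|$, or any unit vector of the span if $D=0$. Let $F$ be the orthogonal complement of $w$ in the span. ∎

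For a vector $a$ with target $\tau\in(0,1]$, define the surplus
$$\delta_L(a,\tau)=\|P_La\|-\sqrt\tau\,\|a\|.$$
We merge $(a_1,\tau_1)$ and $(a_2,\tau_2)$ into a pair $(y,\tau)$ and a subspace $F$. The targets are updated as in pivotal sampling [13].

- *Case I:* $\tau_1+\tau_2\le1$. Put $\tau=\tau_1+\tau_2$ and $F=\{0\}$. Let $y$ be the longer of $a_1\pm a_2$.
- *Case II:* $\tau_1+\tau_2>1$. Put $\tau=\tau_1+\tau_2-1$. Take $w,F$ from Lemma 3.1 with $d_i=1-\tau_i$, so that $D=1-\tau$. Set
$$\phi_i(c)=\sqrt{\|a_i\|^2-\langle a_i,w\rangle^2(1-c^2)},\qquad y=\big(\phi_1'(\sqrt\tau)+\phi_2'(\sqrt\tau)\big)w.$$

> **Algorithm 1** One-Pass Merging for Problem Eq. (1)
>
> **Input:** data $X$, targets $t_j\in(0,1]$ with $\sum_jt_j=r$
>
> **Initialization:** $(y,\tau)=(x_1,t_1)$
>
> **for** $j=2,\dots,n$: replace $(y,\tau)$ by its merge with $(x_j,t_j)$, and store $F$
>
> **Output:** an orthonormal basis $U$ of an $r$-dimensional subspace $L$ containing $y$ and all stored subspaces

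**Proposition 3.1.** *Algorithm 1 uses $O(mn+mr^2)$ arithmetic operations and square roots, and its output satisfies*
$$\sum_j\|P_Lx_j\|\ge\sum_j\sqrt{t_j}\,\|x_j\|.\tag{4}$$
*Among all data with given lengths, mutually orthogonal vectors maximize $h_r$.*

*Proof.* Throughout, $\tau\in(0,1]$, and $\tau$ plus the number of Case II steps equals the sum of the targets read so far. Thus the algorithm ends with $\tau=1$ after $r-1$ such steps, and $L$ exists. Each merge costs $O(m)$, and the final orthonormalization costs $O(mr^2)$.

We claim that each merge satisfies
$$\delta_L(a_1,\tau_1)+\delta_L(a_2,\tau_2)\ge\delta_L(y,\tau).$$
In Case I, $\|P_Ly\|\le\|P_La_1\|+\|P_La_2\|$. Also $\|y\|^2\ge\|a_1\|^2+\|a_2\|^2$, so Cauchy–Schwarz gives $\sqrt\tau\|y\|\ge\sum_i\sqrt{\tau_i}\|a_i\|$.

In Case II, Eq. (3) gives $\|P_La_i\|=\phi_i(\|P_Lw\|)$. The function $\phi_i$ is convex and nondecreasing on $[0,1]$, and $\phi_i(\sqrt\tau)\ge\sqrt{\tau_i}\|a_i\|$ by Lemma 3.1. Hence
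$$\delta_L(a_i,\tau_i)\ge\phi_i'(\sqrt\tau)\,(\|P_Lw\|-\sqrt\tau).$$
Adding over $i$ proves the claim. The final pair has surplus zero, which gives Eq. (4).

For orthogonal data, the numbers $\cos^2\theta_j\in[0,1]$ sum to at most $r$. So the maximum in Eq. (2) for such data is at most the supremum over $t$ of the right side of Eq. (4). This proves the last assertion. ∎

For unit data and $t_j=r/n$, the output has loss at most $2n-2\sqrt{rn}$. Any descent method started there, such as that of [1], keeps this guarantee.

## 4 Worst-Case Analysis

From now on the $x_j$ are unit vectors, with Gram matrix $G$. Merging controls only the mean cosine and may leave some points orthogonal to $L$. Steeper losses need another construction.

We use the probability measure introduced in [4, 5]; see also [6, 7]. Its construction and (P1) below follow those works. Passing to higher rank requires its fourth moments.

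**Proposition 4.1.** *Let $K$ be a positive definite $n\times n$ matrix with unit diagonal, and let $t_1,\dots,t_n>0$. There is a random vector $\alpha\in\mathbb R^n$, taking $2^n$ values, such that*
$$\alpha_j(K\alpha)_j=t_j\quad\forall j,\tag{5}$$
*and the following properties hold.*

- **(P1):** $\mathbb E\prod_{j\in S}\alpha_j=0$ *for every nonempty set $S$, and* $\mathbb E\alpha_j^2=t_j$.
- **(P2):** *For distinct indices, with $\gamma_{ij}=t_it_j/(1-K_{ij}^2)$,*
$$\mathbb E\,\alpha_i\alpha_k\alpha_j^2=0,\qquad\mathbb E\,\alpha_i^2\alpha_j^2=\gamma_{ij},\qquad\mathbb E\,\alpha_i\alpha_j^3=-K_{ij}\gamma_{ij},\qquad\mathbb E\,\alpha_j^4=t_j^2+\sum_{i\ne j}K_{ij}^2\gamma_{ij}.$$

*Proof.* We recall the Euler–Jacobi theorem [14, p. 671]. Suppose $n$ quadratic polynomials on $\mathbb C^n$ have exactly $2^n$ common zeros, and their Jacobian determinant $J$ vanishes at none of them. Then $\sum q(\alpha)/J(\alpha)=0$, summed over the zeros, for every polynomial $q$ of degree at most $n-1$.

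On each open orthant, $\frac12\alpha^\top K\alpha-\sum_jt_j\log|\alpha_j|$ is strictly convex and tends to infinity at the boundary and at infinity. So Eq. (5) has exactly one solution in each orthant.

There are no solutions at infinity. Indeed, if a complex vector with support $S$ has $\alpha_j(K\alpha)_j=0$ for all $j$, then $K_{SS}\alpha_S=0$, so $\alpha=0$. By Bézout's theorem, the $2^n$ real solutions are all the complex solutions. At each of them,
$$J(\alpha)=\Big(\prod_j\alpha_j\Big)\det\big(K+\operatorname{diag}(t_j/\alpha_j^2)\big).$$
We give $\alpha$ probability proportional to $1/\big(J(\alpha)\prod_j\alpha_j\big)$, which is positive.

**Showing (P1):** By Eq. (5), $\mathbb E\prod_{j\in S}\alpha_j$ is proportional to $\sum q/J$ with $q=\prod_{j\notin S}(K\alpha)_j/t_j$. This polynomial has degree less than $n$, so the sum vanishes. Taking expectations in Eq. (5) then gives $\mathbb E\alpha_j^2=t_j$.

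**Showing (P2):** Let $S=\{i,j,k\}$ and $y_a=\mathbb E[\alpha_a\alpha_i\alpha_j\alpha_k]$. By (P1), $y$ is supported on $S$. By Eq. (5), $(Ky)_i=t_i\,\mathbb E[\alpha_j\alpha_k]=0$, and likewise $(Ky)_j=(Ky)_k=0$. Since $K_{SS}$ is invertible, $y=0$. This gives the first identity.

Next let $y_a=\mathbb E[\alpha_a\alpha_i\alpha_j^2]$. By the first identity, $y$ is supported on $\{i,j\}$. Eq. (5) and (P1) give
$$y_i+K_{ij}y_j=t_it_j,\qquad K_{ij}y_i+y_j=0.$$
Solving gives the second and third identities. Multiplying the $j$th equation of (5) by $\alpha_j^2$ and averaging gives the fourth. ∎

By the Schur–Horn theorem [15], every $t\in(0,1]^n$ with $\sum_jt_j=r$ is the diagonal of a real orthogonal projection $WW^\top$, where $W\in\mathbb R^{n\times r}$ and $W^\top W=I$. The normalized rows of $W$ are unit vectors $f_j\in\mathbb R^r$ with
$$\sum_jt_jf_jf_j^\top=I.\tag{6}$$
These are the components that realize the targets $t_j$ on orthonormal data. The next proof uses the same frame for arbitrary data, and finds a linear map sending each $f_j$ close to the line through $x_j$.

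**Theorem 4.1 (Polarization in every rank).** *Let $t_j\in(0,1]$ with $\sum_jt_j=r$. There is a random $r$-dimensional subspace, taking at most $2^n$ values, such that*
$$\mathbb E\,\frac1{\cos^2\theta_j}\le\frac1{t_j}\quad\forall j.$$
*More precisely, if $C$ is the Gram matrix of any unit vectors satisfying Eq. (6), one can achieve*
$$t_j\,\mathbb E\tan^2\theta_j\le1-t_j-\sum_{i\ne j}t_i\,C_{ij}^2(1-C_{ij}^2)\,G_{ij}^2\quad\forall j.\tag{7}$$

*Proof.* Assume first that the $x_j$ are linearly independent, and set $K_{ij}=G_{ij}C_{ij}$. This matrix has unit diagonal. It is positive definite because $b^\top Kb=\|\sum_ib_ix_if_i^\top\|_F^2$. Take $\alpha$ from Proposition 4.1 and put
$$A=\sum_i\alpha_ix_if_i^\top,\qquad z_j=Af_j=\sum_i\alpha_iC_{ij}x_i.$$
Let $L$ be an $r$-dimensional subspace containing the range of $A$. Then $z_j\in L$ and $\langle x_j,z_j\rangle=(K\alpha)_j=t_j/\alpha_j$. Therefore
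$$\frac{t_j^2}{\cos^2\theta_j}\le\alpha_j^2\|z_j\|^2=\sum_{i,k}C_{ij}C_{kj}G_{ik}\,\alpha_i\alpha_k\alpha_j^2.$$
By (P2), the terms with $i,j,k$ distinct have mean zero. The remaining terms give
$$\begin{aligned}
t_j^2\,\mathbb E\frac1{\cos^2\theta_j}
&\le\mathbb E\alpha_j^4+2\sum_{i\ne j}K_{ij}\,\mathbb E\alpha_i\alpha_j^3+\sum_{i\ne j}C_{ij}^2\,\mathbb E\alpha_i^2\alpha_j^2\\
&=t_j^2+t_j\sum_{i\ne j}t_i\,\frac{C_{ij}^2-K_{ij}^2}{1-K_{ij}^2}.
\end{aligned}$$
Each fraction is largest when the two data points are orthogonal:
$$\frac{C_{ij}^2-K_{ij}^2}{1-K_{ij}^2}=C_{ij}^2-\frac{K_{ij}^2(1-C_{ij}^2)}{1-K_{ij}^2}\le C_{ij}^2-C_{ij}^2(1-C_{ij}^2)G_{ij}^2.$$
Finally, Eq. (6) gives $\sum_{i\ne j}t_iC_{ij}^2=1-t_j$. This proves Eq. (7).

For dependent data, work in $\mathbb R^n$ and approximate the data by independent unit vectors. Along a subsequence, the $2^n$ subspaces and their probabilities converge. Discard those whose probability tends to zero. All terms of the expectation are nonnegative, so Eq. (7) passes to the limit. ∎

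We can now answer the question of Section 2.

**Theorem 4.2 (Worst data).** *Let $\ell$ be admissible. The following properties hold.*

- **(P1):** $\mathcal E_\ell(X)\le\ell(\theta_*)$, *with equality for orthonormal data.*
- **(P2):** *If $r\ge2$, there is $\eta=\eta(n,r)>0$ such that*
$$\min_{\dim L=r}\frac1n\sum_j\tan^2\theta_j\le\frac{n-r}r-\eta\,\|G-I\|_F^2.\tag{8}$$
*Hence only orthonormal data give equality in (P1). If $2r\le n$, one can take $\eta=1/(4rn)$.*
- **(P3):** *For every $1\le r<n$, we have $h_r(X)\le2n-2\sqrt{rn}$, with equality if and only if $G=I$.*

*Proof.* **Showing (P1):** Apply Theorem 4.1 with $t_j=r/n$. Some realization has $\frac1n\sum_j\tan^2\theta_j\le(n-r)/r=\tan^2\theta_*$. Concavity in $\tan^2\theta$ gives the upper bound. For orthonormal data, every $L$ has $\frac1n\sum_j\sin^2\theta_j\ge\sin^2\theta_*$. Convexity in $\sin^2\theta$ gives the matching lower bound.

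**Showing (P2):** Let $a$ range over the $r$ numbers $-\frac{r-1}2,-\frac{r-3}2,\dots,\frac{r-1}2$, and put
$$C_{jk}=\frac1r\sum_ae^{2\pi\mathrm i\,a(j-k)/n}.$$
Then $(r/n)C$ is a real orthogonal projection of rank $r$ with diagonal $r/n$, so $C$ is allowed in Eq. (7). Since $2\le r<n$,
$$C_{12}=\frac{\sin(\pi r/n)}{r\sin(\pi/n)}\in(0,1).$$
Thus the mean $\omega$ of $C_{ij}^2(1-C_{ij}^2)$ over $i\ne j$ is positive. Averaging Eq. (7) over $j$ and over all relabelings of the frame gives Eq. (8) with $\eta=\omega/n$. Uniqueness follows as in (P1), since $\ell$ is strictly increasing.

If $2r\le n$, four frequencies satisfy $a_1+a_2\equiv a_3+a_4\pmod n$ only when the two sides are equal. There are $(2r^3+r)/3$ such quadruples, so $\sum_iC_{ij}^4=n(2r^2+1)/(3r^3)$. Together with $\sum_iC_{ij}^2=n/r$, this gives
$$\frac\omega n=\frac{r^2-1}{3r^3(n-1)}\ge\frac1{4rn}.$$

**Showing (P3):** Take $\ell=2-2\cos\theta$. Only uniqueness for $r=1$ remains. In that case the maximum in Eq. (2) equals the maximum of $(\epsilon^\top G\epsilon)^{1/2}$ over sign vectors $\epsilon$. The mean of $\epsilon^\top G\epsilon$ is $n$. If its maximum is also $n$, it is constant, which forces $G=I$. ∎

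We next bound all the angles at once. In complex space, the expectation in Theorem 4.1 can be removed.

**Theorem 4.3 (Largest angle, complex case).** *Let $x_1,\dots,x_n\in\mathbb C^m$ be unit vectors, and let $t_j\in[0,1]$ with $\sum_jt_j=r$. Some complex subspace of dimension $r$ has $\cos^2\theta_j\ge t_j$ for all $j$.*

*Proof.* We apply the maximum principle argument of Ball [8] and Ortega-Moreno [9] to a product of minors. By Remark 3.1 and compactness, we may assume that the $x_j$ form a basis of $\mathbb C^n$.

The vertices of $\{t\in[0,1]^n:\sum_jt_j=r\}$ are the indicator vectors of $r$-element sets. So we can write $t=\sum_S\lambda_S\mathbf 1_S$ over some family of such sets, with $\lambda_S>0$ and $\sum_S\lambda_S=1$. Let $X_S$ have columns $x_i$, $i\in S$. For $A\in\mathbb C^{n\times r}$ of rank $r$, define
$$\Phi(A)=\sum_S\lambda_S\log|\det(X_S^*A)|^2-\log\det(A^*A).$$
This depends only on the range of $A$, is upper semicontinuous, and is finite for generic $A$. Hence it has a finite maximum at some $U$ with $U^*U=I$.

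Fix $j$, put $s=\|U^*x_j\|^2$, and let $U_\zeta=U+(\zeta-1)x_jx_j^*U$ for $\zeta\in\mathbb C$. Then
$$x_j^*U_\zeta=\zeta\,x_j^*U,\qquad\det(U_\zeta^*U_\zeta)=1-s+s|\zeta|^2.$$
The polynomial $\det(X_S^*U_\zeta)$ is therefore divisible by $\zeta$ whenever $j\in S$. For $\zeta\ne0$ we obtain
$$\Phi(U_\zeta)=u(\zeta)+t_j\log|\zeta|^2-\log(1-s+s|\zeta|^2),$$
where $u$ is a positive combination of logarithms of moduli of polynomials. Thus $u$ is subharmonic on $\mathbb C$.

For each $R>1$, some $\zeta$ with $|\zeta|^2=R$ has $u(\zeta)\ge u(1)$. Maximality of $U$ gives $t_j\log R\le\log(1-s+sR)$. Dividing by $R-1$ and letting $R\downarrow1$ gives $t_j\le s$. ∎

Over the reals this fails for $r=1$. With equal targets, however, it is nearly true as soon as $r\ge2$.

**Theorem 4.4 (Largest angle, real case).** *Let $x_1,\dots,x_n$ be real unit vectors and $2\le r<n$. Put $\sigma=\max_L\min_j\cos^2\theta_j$, over real subspaces of dimension $r$. Then:*

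- **(P1):** $\sigma\ge r/(n+r-1)$.
- **(P2):** $\sigma\ge(r-9)/n$.
- **(P3):** $\sigma\ge r/n$ *if $n-r$ divides $n$.*

*Proof.* **Showing (P1):** Choose $L$ to maximize $\prod_i\cos\theta_i$. The maximum is positive. Fix $j$ with $\theta_j>0$, and let $H=L+\mathbb Rx_j$. The unit sphere of $H$ has dimension $r$. For $w$ on this sphere, let $\rho_i(w)$ be its spherical distance to $P_Hx_i/\|P_Hx_i\|$.

The projection of $x_i$ onto $H\cap w^\perp$ has length $\|P_Hx_i\|\sin\rho_i(w)$. So $\sum_i\log\sin\rho_i$ is maximal at the unit normal $w_0$ of $L$ in $H$. We choose its sign so that $\rho_0:=\rho_j(w_0)=\pi/2-\theta_j$. On the hemisphere $\rho_j<\pi/2$, write this sum as $u+\varphi(\rho_j)$, where
$$u=\sum_{i\ne j}\log\sin\rho_i-\frac{n-1}r\log\cos\rho_j,\qquad\varphi(\rho)=\log\sin\rho+\frac{n-1}r\log\cos\rho.$$
The spherical Laplacian of a radial function $\psi$ is $\psi''+(r-1)\psi'\cot\rho$. Since $r\ge2$,
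$$\Delta\log\sin\rho=(r-2)\cot^2\rho-1\ge-1,\qquad\Delta(-\log\cos\rho)=r+\tan^2\rho\ge r.$$
Thus $\Delta u\ge0$ outside finitely many points, at which $u$ tends to $-\infty$. So $u$ is subharmonic on the hemisphere.

For each $\rho\in(\rho_0,\pi/2)$, the maximum principle on the cap $\{\rho_j\le\rho\}$ gives a boundary point $w$ with $u(w)\ge u(w_0)$. Hence $\varphi(\rho)\le\varphi(\rho_0)$, and so $\varphi'(\rho_0)\le0$. This reads $\tan^2\theta_j=\cot^2\rho_0\le(n-1)/r$, which is (P1).

**Showing (P2):** We first prove a lemma. It takes the trace of a second-order optimality condition, a device used for rank-constrained semidefinite programs in [16].

**Lemma 4.1.** *For any $N$ real unit vectors and any integer $k\ge8$, some subspace of dimension at most $k$ has $\cos^2\theta_j\ge\min\{\frac12,\frac{k-7.6}N\}$ for all $j$.*

*Proof.* We may assume that $k<N$ and that the vectors lie in $\mathbb R^N$. Put $p=k/4-1$ and $s_j=\cos^2\theta_j$. Choose a $k$-dimensional $L$ minimizing $\sum_js_j^{-p}$, so that every $s_j>0$. Write $x_j=(a_j,b_j)\in L\oplus L^\perp$, and set
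$$c_j=s_j^{-p-1},\qquad T_0=\sum_jc_j,\qquad T_1=\sum_jc_js_j,\qquad B=\sum_jc_jb_jb_j^\top.$$
Let $\beta$ be the largest eigenvalue of $B$.

For $Z\in\mathbb R^{(N-k)\times k}$, the squared projection of $x_j$ onto the graph of $\varepsilon Z$ is
$$s_j+2\varepsilon\,b_j^\top Za_j+\varepsilon^2\big(\|Z^\top b_j\|^2-\|Za_j\|^2\big)+O(\varepsilon^3).$$
Since $2(p+1)=k/2$, the second-order condition at $L$ is
$$Q(Z):=\sum_jc_j\big(\|Z^\top b_j\|^2-\|Za_j\|^2\big)\le\frac k2\sum_j\frac{c_j}{s_j}(b_j^\top Za_j)^2.\tag{9}$$
Take $Z=we_i^\top$, with $w$ a top unit eigenvector of $B$, and sum over $i=1,\dots,k$. This gives $k\beta-T_1\le k\beta/2$, so $\beta\le2T_1/k$.

All eigenvalues of the quadratic form $Q$ are at most $\beta$. By Eq. (9), $Q\le0$ on a subspace of codimension at most $N$, so at most $N$ of them are positive. Therefore
$$N\beta\ge\operatorname{tr}Q=k(T_0-T_1)-(N-k)T_1=kT_0-NT_1.$$
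It follows that $T_0\le\kappa T_1$, where $\kappa=\frac Nk(1+\frac2k)$. The power mean inequality gives $(T_1/N)^{1+1/p}\le T_0/N$, and hence $T_1\le N\kappa^p$.

Now suppose $s_j\le1/2$. Then
$$\tfrac12s_j^{-p-1}\le c_j\|b_j\|^2\le\beta\le\frac{2N}k\kappa^p\le2\kappa^{p+1}.$$
Since $2+4\ln4<7.6$, we conclude that
$$s_j\ge\frac{4^{-4/k}}\kappa\ge\frac kN\,e^{-(2+4\ln4)/k}\ge\frac{k-7.6}N.\qquad∎$$

We return to (P2), working in $\mathbb R^n$ and assuming $r\ge10$. If $(r-9)/n\le1/2$, the lemma applies directly. Otherwise put
$$d=1-\frac{r-9}n<\frac12,\qquad g=\Big\lceil\frac1{2d}\Big\rceil.$$
Then $g\le n$ and $1/2\le gd<1$. Write $n=Ng+g'$ with $0\le g'<g$, so that $g'd<1/2$.

Split the data into $N$ groups of size $g$ and $g'$ leftover points. Apply Lemma 3.1 with equal weights to each group, obtaining $w_1,\dots,w_N$ and $F_1,\dots,F_N$. By Lemma 4.1 with $k=\lceil N(1-gd)+7.6\rceil$, there is a subspace $L'$ of dimension at most $k$ with $\operatorname{dist}(w_i,L')^2\le gd$ for all $i$.

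Let $L$ be spanned by $L'$, all the $F_i$, and the leftover points. By Eq. (3), every data point has $\sin^2\theta_j\le gd/g=d$. Moreover,
$$\dim L<N(g-1)+g'+N(1-gd)+8.6=n(1-d)+g'd+8.6<r+0.1.$$
So $\dim L\le r$, which proves (P2).

**Showing (P3):** Apply Lemma 3.1 with equal weights to $n-r$ groups of size $g=n/(n-r)$. The subspaces $F_i$ together span at most $(n-r)(g-1)=r$ dimensions. Eq. (3) gives $\sin^2\theta_j\le1/g=1-r/n$. ∎

*Remark 4.1.* Orthonormal data have $\sigma=r/n$, by the Schur–Horn theorem. So the largest Kolmogorov $r$-width of a set of $n$ unit vectors is exactly $\sqrt{1-r/n}$ in complex Hilbert space. In real Hilbert space it lies between this value and $\sqrt{1-(r-9)/n}$.

## 5 Examples

The following synthetic data sets are evaluated exactly. They show the limits of the statements above.

### 5.1 Repeated Points

Let $n>4r$. Take $n-r$ orthonormal vectors and repeat $r$ of them once. PCA selects the span of the repeated vectors. It has $\sum_j\cos\theta_j=2r<\sqrt{rn}$ and leaves $n-2r$ points at a right angle. Thus normalizing the output of PCA does not achieve the bound in Theorem 4.2.

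### 5.2 Equally Spaced Lines

Let $r=1$ and $n\ge3$. Take unit vectors along $n$ equally spaced lines in a plane. The optimal values compare as follows.

| Data | $\max\sum_j\cos\theta_j$ | $\min\frac1n\sum_j\tan^2\theta_j$ | $\max\min_j\cos^2\theta_j$ |
|---|---|---|---|
| Orthonormal | $\sqrt n$ | $n-1$ | $1/n$ |
| Equally spaced | $1/\sin\frac\pi{2n}$ | $n-1$ | $\sin^2\frac\pi{2n}$ |

The tie in the middle column was noticed by Ball and Frenkel (see [4]). It follows from $\sum_j\csc^2(\phi+\pi j/n)=n^2\csc^2(n\phi)$. No line in the plane makes equal angles with all the data. Strict convexity therefore makes these data worse than orthonormal data for the loss $\tan^q\theta$, for every $q>2$.

For general $r$, give these vectors targets $1/n$, and add $r-1$ orthonormal vectors perpendicular to the plane, each with target $1$. The added vectors must lie in $L$, which leaves a single line for the rest. So in every rank, the exponent $2$ in Theorem 4.1 is optimal, and Theorem 4.3 with arbitrary targets fails over the reals.

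## 6 Conclusion

Among all sets of $n$ unit vectors, in any dimension, spherical PCA fits orthonormal data worst, with loss $2n-2\sqrt{rn}$. One pass over any data set finds a solution at least this good. Orthonormal data are also extremal for every admissible angle loss, and uniquely so when $r\ge2$.

For the largest angle, our answer is exact in complex space and within nine dimensions in real space. We have not proved the exact real bound $\min_j\cos^2\theta_j\ge r/n$ for all $r\ge2$, and we conjecture that it holds.

## References

[1] K. Liu, Q. Li, H. Wang, G. Tang. Spherical principal component analysis. arXiv:1903.06877.

[2] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. arXiv:1210.7656.

[3] F. Nie, H. Huang. Non-greedy L21-norm maximization for principal component analysis. arXiv:1603.08293.

[4] Á. D. Martínez, O. Ortega-Moreno. Polarization problems and Coxeter systems. arXiv:2605.28744.

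[5] D. Galicer, O. Ortega-Moreno, D. Pinasco. Strong polarization and entropy. arXiv:2606.02567.

[6] G. Ambrus. Isotropic decompositions via inverse eigenvectors. arXiv:2607.26048.

[7] F. Ouimet, D. Greaves. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234.

[8] K. Ball. The complex plank problem. *Bull. London Math. Soc.* 33 (2001), 433–442.

[9] O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961.

[10] Z. Jiang, A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.* 27 (2017), 1367–1377.

[11] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[12] K. Ball, M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.* 41 (2009).

[13] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85 (1998).

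[14] P. Griffiths, J. Harris. *Principles of Algebraic Geometry.* Wiley, 1978.

[15] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76 (1954).

[16] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
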